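# ANCHOR: Anchoring Local Directions at the Optimum for a Short Convergence Proof of pFedBreD

Claude

*Autonomous unpublished manuscript*

## Abstract

The personalized federated learning framework pFedBreD trains a global model with biased local gradients, several local steps and client sampling. Its global convergence bound was obtained through seven lemmas, including a recursion for client drift. We give a short, self-contained proof. Each computed direction is compared with its client's gradient at the global optimum. A single convexity inequality then absorbs the bias and supplies a negative term that cancels the trajectory-dependent parts of both the drift and the server's second moment. No recursion over local steps remains. The resulting bound has explicit constants and needs neither the factor $2^R$ nor the error floor $B$ of the original. We also correct two misprinted constants in the original statement, and show by examples that both corrections are needed.

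## 1 Introduction

In federated learning (FL) [2], clients train a shared model while keeping their data. When those data are heterogeneous, personalized FL also gives each client a model of its own. pFedMe [3] ties the personal models to the shared one through Moreau envelopes. pFedBreD, due to Shi et al. [1], uses Bregman-Moreau envelopes centered at a personalized prior.

The main theorem of [1] bounds the suboptimality of the global model. Like its predecessors [3, 4], its proof compares local directions with gradients at the *current* global model. This has two costs. 1) The comparison error depends on the drift, which depends on earlier comparison errors, so a recursion must be solved. 2) The reference gradients change every round, so their size and variance need further lemmas.

We avoid both costs by using the gradients at the *optimum* as the only reference. The mean squared distance $V$ from the computed directions to this reference is never estimated, because its total coefficient in the one-round inequality is nonpositive. The paper contributes the following.

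- An inequality for an arbitrary inexact gradient (Lemma 2), proved by adding three lines.
- A proof of the global bound from this inequality, one expansion of a square and one telescoping sum.
- A sharper bound under the same hypotheses, free of $2^R$ and $B$.

## 2 Related Works

**Drift Recursions.** The FedAvg analysis of Karimireddy et al. [4] combines perturbed strong convexity, a one-round lemma and a bounded-drift lemma. pFedMe [3] follows this plan with inexact proximal steps, and [1] extends it to personalized priors. A recent nonconvex analysis [9] also bounds drift and gradient dissimilarity in separate lemmas.

**Random Reshuffling.** The closest idea is due to Mishchenko, Khaled and Richtárik [5, Lemma 2]. They bound the movement within an epoch by Bregman divergences at the inner iterates and the variance at the optimum, and then absorb those divergences. Our cancellation adapts theirs. Malinovsky et al. [6] prove federated bounds of the same shape as ours, with a server step and client sampling. Both works use exact component gradients.

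**Local Operators.** Wang et al. [7] and Mangold et al. [8] treat a local run as a single operator. The results in question control distances under full participation. Here we need function values, client sampling and large server steps.

**Inexact Gradients.** Lemma 2 strengthens the three-point argument behind [4, Lemma 5] with two classical devices. One is the shifted point in the proof of co-coercivity [10]. The other is the conversion of gradient error into additive slack [11]. Measuring noise at the optimum [13] and averaging with exponential weights [12] are standard. Our contribution is to apply these devices to the computed direction itself, so that bias, drift and sampling are handled together.

## 3 Preliminary

**Bregman Divergence.** For differentiable $f:\mathbb R^d\to\mathbb R$, put $\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. If $f$ is $\mu$-strongly convex and $L$-smooth, then
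$$\tfrac\mu2\|y-x\|^2\le \mathcal D_f(y,x)\le\tfrac L2\|y-x\|^2. \tag{1}$$

**Bregman-Moreau Envelope.** Given a local loss $f_i$, a convex potential $\psi$ and $\lambda>0$, let
$$\mathcal E_i(x)=\min_\theta\{f_i(\theta)+\lambda\mathcal D_\psi(\theta,x)\},$$
with minimizer $\theta_i(x)$. When $f_i+\lambda\psi$ is strongly convex and $\psi$ is twice differentiable, we have the standard formula
$$\nabla\mathcal E_i(x)=\lambda\nabla^2\psi(x)[x-\theta_i(x)]. \tag{2}$$
It follows by differentiating $\mathcal E_i(x)=\lambda\langle\nabla\psi(x),x\rangle-\lambda\psi(x)-(f_i+\lambda\psi)^*(\lambda\nabla\psi(x))$, where $*$ is the Fenchel conjugate.

## 4 Methodology

Suppose a client with objective $F_i$ computes a direction $g$ at a local point $x$, and the server applies it at $w$. Progress toward the optimum $w^*$ is measured by $\langle g,w-w^*\rangle$. Lemma 2 bounds this from below by
$$F_i(w)-F_i(w^*)+\underbrace{\tfrac1{2L}\|g-\nabla F_i(w^*)\|^2}_{\text{gain}}-\underbrace{L\|x-w\|^2}_{\text{drift}}-\underbrace{\tfrac1\mu\|g-\nabla F_i(x)\|^2}_{\text{local error}}.$$

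The local displacement $x-w$ and the server step are both sums of computed directions. Splitting each direction as $(g-\nabla F_i(w^*))+\nabla F_i(w^*)$ bounds their mean squares by a constant plus a small multiple of the mean gain, and that multiple cancels. Since the gain contains $g$ itself, the local error is paid for once and is never followed along the trajectory.

## 5 Framework and Guarantees

**Problem Formulation.** Client $i$ has prior mean $m_i(w)=w-\eta\nabla\Phi_i(w)$, with symmetric Jacobian $J_i(w)$. The objective is
$$F=\frac1N\sum_{i=1}^NF_i,\qquad F_i=\mathcal E_i\circ m_i,$$
and $w^*$ is its minimizer.

**Framework: pFedBreD.** In round $t$, each client starts from $x_{i,0}=w^{(t)}$. For $r=0,\dots,R-1$, it finds an approximation $\tilde\theta_{i,r}$ of $\theta_i(m_i(x_{i,r}))$ and sets
$$g_{i,r}=\lambda J_i(x_{i,r})\nabla^2\psi(m_i(x_{i,r}))\,[m_i(x_{i,r})-\tilde\theta_{i,r}],\qquad x_{i,r+1}=x_{i,r}-\alpha g_{i,r}.$$
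The server draws a uniform $S$-element subset $\mathcal S$ of clients, independently of everything computed so far. With $\beta>0$ and $h=\alpha\beta R$, it sets
$$w^{(t+1)}=(1-\beta)w^{(t)}+\frac\beta S\sum_{i\in\mathcal S}x_{i,R}=w^{(t)}-hG,\qquad G=\frac1{SR}\sum_{i\in\mathcal S}\sum_{r<R}g_{i,r}. \tag{3}$$
The output $\bar w^{(T)}$ is the average of $w^{(0)},\dots,w^{(T-1)}$ with weights proportional to $\xi_t=(1-h\mu/2)^{-t-1}$.

**Convergence Analysis.** The assumptions are those of [1]. Appendix B.2 lists them and introduces their constants. Put
$$L_0=(1+\sigma_\Phi)UL_{\mathcal E},\qquad L=UL_0,\qquad A=\Big(\frac{L_\psi U}{\nu}\Big)^2\Big(\frac{\gamma_f^2}{b}+\epsilon^2\Big),$$
$$\Delta_t=\mathbf E\|w^{(t)}-w^*\|^2,\qquad \sigma^2=\frac1N\sum_i\|\nabla F_i(w^*)\|^2,\qquad \rho=\frac{N/S-1}{N-1},$$
with $\rho=0$ if $N=1$.

**Theorem 1 (Global bound for every small step).** *Under Assumptions 1–5, suppose that*
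$$hL+(hL/\beta)^2\le\tfrac12 \tag{4}$$
*and $T\ge2/(\mu h)$. Then*
$$\mathbf E\,\mathcal D_F(\bar w^{(T)},w^*)\le\mu e^{-h\mu T/2}\Delta_0+\frac{4A\lambda^2}{\mu}+2h\rho\sigma^2+\frac{2Lh^2\sigma^2}{\beta^2}. \tag{5}$$

To put this in the form of [1, Theorem 1], we need the remaining constants of that paper:
$$B=(L_0\gamma_\Phi)^2,\qquad C=\frac{L_0^2}{\mu^3},\qquad L_F=\tau(1+\sigma_\Phi)L,\qquad Q=\frac{e\,2^{R+13/2}(2+1/R)L_0}{\mu R},$$
$$\hat\alpha=\frac1{(Q/\beta+18)L_F},\qquad h_0=\min\Big\{\frac{\beta}{\sqrt8\,L_0},\ \frac2\mu,\ \hat\alpha\Big\}.$$

**Theorem 2 (The global bound of [1]).** *Under Assumptions 1–5, every $0<h\le h_0$ satisfies (4). For every $T\ge2/(\mu h_0)$ there is an $h\in[2/(\mu T),h_0]$ such that*
$$\mathbf E\,\mathcal D_F(\bar w^{(T)},w^*)\le\mu e^{-h\mu T/2}\Delta_0+\frac{4A\lambda^2}{\mu}+\frac{8(N/S-1)\sigma^2}{NT\mu}+\frac{8C\sigma^2}{T^2\beta^2}. \tag{6}$$
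*In particular, with an absolute implied constant, the left side is*
$$\mathcal O\Big(\mu e^{-h\mu T/2}\Delta_0+\frac{A\lambda^2+B}{\mu}+\frac{(N/S-1)\sigma^2}{NT\mu}+\frac{2^RC}{T^2\beta^2R^2}\big[R\sigma^2+A\lambda^2+B\big]\Big). \tag{7}$$

**Remark 1 (Two misprints).** Bound (7) is [1, Theorem 1], with two constants written as the proof there requires.

- The printed $C$ has $\sigma_\Phi^2$ where that proof produces $(1+\sigma_\Phi)^2$. For $\sigma_\Phi\ge1$ they differ by at most a factor of 4, so (7) then holds with the printed $C$ too.
- The printed $\hat\alpha$ lacks a bracket and equals $1/(Q/\beta+18L_F)$. We prove Theorem 2 for this value too whenever $\beta\ge1/12$. That includes the range $\beta\ge1$ of [3] and the experiments of [1].

Appendix C shows that neither printed constant is valid without a restriction.

**Remark 2 (Tuning).** The step in (6) is $h=2/(\mu T)$, so the exponential equals $e^{-1}$. The last step of the proof in [1] likewise needs $h=\mathcal O(1/(\mu T))$. Bound (5) covers the other choices. For example, once $h=4\log T/(\mu T)$ satisfies (4), it makes the first term $\mu\Delta_0/T^2$, at the price of logarithmic factors in the last two terms.

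## 6 Comparative Analysis

The table shows what replaces each part of the original argument.

| Task | Proof in [1] | This proof |
|---|---|---|
| Smoothness and local error | Lemmas 1–3 | Lemma 1 |
| Sampling variance | Lemma 4, at $w^{(t)}$ | Same identity, for fixed vectors at $w^*$ |
| Transfer of gradient bounds from $w^{(t)}$ to $w^*$ | Lemmas 2 and 5 | Not needed |
| Client drift | Lemma 7, an unrolled recursion | One use of Cauchy–Schwarz |
| One round | Lemma 6, then three substitutions | Lemma 2 and one cancellation |

The saving is also relative to the general FedAvg scheme of [4], which assumes unbiased gradients. We need no counterpart of its drift recursion or of its gradient dissimilarity bound away from the optimum.

## 7 Conclusion and Discussion

**Conclusion.** Once local directions are measured from the gradients at the optimum, the global bound of pFedBreD follows much as the bound for ordinary stochastic gradient descent does. The factor $2^R$ and the floor $B$ turn out to be artifacts of the earlier estimates.

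**Limitations.** As in [1], the proof needs strongly convex $F_i$ and a fixed function $\Phi_i$. It does not cover prior means that depend on memorized iterates.

## A Glossary

| Here | In [1] |
|---|---|
| $\psi,\ m_i,\ J_i$ | $g^*,\ \mu_i,\ \mathbf D\mu_i$ |
| $\alpha,\ h,\ \hat\alpha$ | $\alpha_m,\ \tilde\alpha_m,\ \hat\alpha_m$ |
| $\mu$ and $\nu$ | both $\hat\mu_{F_\cdot}$ |
| $U,\ 4L_0^2,\ b$ | $\hat u_m+\eta\hat\gamma_\Phi,\ \dot c,\ \lvert\tilde d_i\rvert$ |
| $\sigma^2$, a mean over clients | at most $\sigma_{F,*}^2$, a maximum over clients |

Other constants keep their names, without hats.

## B Details of Theorems

### B.1 Proof Sketch

Lemma 1 reads smoothness and a local error bound off the assumptions. Lemma 2 is the inequality of Section 4. Averaging it over one round gives a contraction, which we sum over rounds.

### B.2 General Assumptions for Analysis

Let $\|\cdot\|_m$ be a matrix norm with $\|Mv\|\le\|M\|_m\|v\|$. Each assumption holds for all clients and all arguments.

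**Assumption 1 (Prior).** We have $\|\nabla^2\psi\|_m\le L_\psi$ and $\|\nabla^2\Phi_i\|_m\le\gamma_\Phi$, and $\nabla\Phi_i$ is bounded. Hence $\|J_i\|_m\le U:=\|I\|_m+\eta\gamma_\Phi$, and $U\ge1$.

**Assumption 2 (Envelope).** We have $\|\nabla\mathcal E_i(x)-\nabla\mathcal E_i(y)\|^2\le2L_{\mathcal E}\mathcal D_{\mathcal E_i}(x,y)$ and $\mathcal D_{\mathcal E_i}(m_i(w),m_i(w^*))\le\tau\mathcal D_{F_i}(w,w^*)$.

**Assumption 3 (Strong convexity).** The inner objective $f_i+\lambda\mathcal D_\psi(\cdot,x)$ is $\nu$-strongly convex, and $F_i$ is $\mu$-strongly convex.

Both properties are used in [1], in its Lemmas 1 and 6, under one symbol. We allow the moduli to differ. The second property is a hypothesis in its own right, since $f_i=0$ gives $F_i=0$.

**Assumption 4 (Local error).** Given a prior mean $y$, the local solver returns $\tilde\theta$ with $\|\nabla H(\tilde\theta)\|\le\epsilon$, where $H=\tilde f_i+\lambda\mathcal D_\psi(\cdot,y)$. In [1] this is stated with $\tilde f_i=f_i$. As in [3], we also allow $\tilde f_i$ to be the loss on a fresh mini-batch of size $b$, provided that $H$ is $\nu$-strongly convex and $\mathbf E\|\nabla\tilde f_i(\theta)-\nabla f_i(\theta)\|^2\le\gamma_f^2/b$ for each fixed $\theta$.

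**Assumption 5 (Strategy disturbance).** Write $J=J_i(w)$ and $p=\nabla\mathcal E_i(m_i(w))$, and define $J',p'$ likewise at $w'$. Then
$$\|J-J'\|_m\max\{\|p\|,\|p'\|\}\le\sigma_\Phi\max\{\|J\|_m,\|J'\|_m\}\,\|p-p'\|.$$

### B.3 General Lemma

**Lemma 1 (Smoothness and local error).** *Each $F_i$ is $L$-smooth, and $\mathbf E\|g_{i,r}-\nabla F_i(x_{i,r})\|^2\le\delta^2:=2A\lambda^2$.*

*Proof.* Add the first inequality of Assumption 2 to its copy with $x$ and $y$ exchanged. By Cauchy–Schwarz, $\nabla\mathcal E_i$ is $L_{\mathcal E}$-Lipschitz. Also $m_i$ is $U$-Lipschitz and $\nabla F_i(w)=Jp$. So Assumption 5 gives
$$\|Jp-J'p'\|\le\|J\|_m\|p-p'\|+\|J-J'\|_m\|p'\|\le(1+\sigma_\Phi)U\|p-p'\|\le L\|w-w'\|.$$

Next let $\theta=\theta_i(m_i(x_{i,r}))$, which does not depend on the fresh batch. By (2), $\|g_{i,r}-\nabla F_i(x_{i,r})\|\le\lambda UL_\psi\|\tilde\theta_{i,r}-\theta\|$. Strong convexity of $H$ and optimality of $\theta$ give
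$$\nu\|\tilde\theta_{i,r}-\theta\|\le\|\nabla H(\tilde\theta_{i,r})-\nabla H(\theta)\|\le\epsilon+\|\nabla\tilde f_i(\theta)-\nabla f_i(\theta)\|.$$
Square and take expectations. ∎

In particular, all iterates and directions have finite second moments.

### B.4 Supporting Lemma

**Lemma 2 (Anchored inequality).** *Let $f$ satisfy (1). For all $w,x,u,g\in\mathbb R^d$,*
$$f(w)-f(u)\le\langle g,w-u\rangle-\frac{\|g-\nabla f(u)\|^2}{2L}+L\|x-w\|^2+\frac{\|g-\nabla f(x)\|^2}{\mu}.$$

*Proof.* Put $\varepsilon=g-\nabla f(x)$, $v=g-\nabla f(u)$ and $z=u+v/L$. Then
$$\begin{aligned}
f(w)-f(x)&\le\langle g,w-x\rangle+\tfrac{L+\mu}2\|w-x\|^2+\tfrac1{2\mu}\|\varepsilon\|^2,\\
f(x)-f(z)&\le\langle g,x-z\rangle+\tfrac1{2\mu}\|\varepsilon\|^2,\\
f(z)-f(u)&\le\langle g,z-u\rangle-\tfrac1{2L}\|v\|^2.
\end{aligned}$$
The first two lines are the upper bound on $\mathcal D_f(w,x)$ and the lower bound on $\mathcal D_f(z,x)$ from (1), each combined with $|\langle\varepsilon,y\rangle|\le\frac1{2\mu}\|\varepsilon\|^2+\frac\mu2\|y\|^2$. The third is the upper bound on $\mathcal D_f(z,u)$. Add the three lines and use $\mu\le L$. ∎

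### B.5 Proof of Theorems

#### B.5.1 Proof of Theorem 1

Fix a round $t$. Write $w=w^{(t)}$, $\zeta_i=\nabla F_i(w^*)$ and $a=\alpha R=h/\beta$. Let $\bar{\mathbf E}$ denote expectation together with the average over all $N$ clients and all $r<R$. Put
$$D_t=\mathbf EF(w)-F(w^*),\qquad V=\bar{\mathbf E}\|g_{i,r}-\zeta_i\|^2.$$

*Two second moments.* Cauchy–Schwarz gives $\|x_{i,r}-w\|^2\le\alpha^2r\sum_{k<R}\|g_{i,k}\|^2$. The mean of $r$ is at most $R/2$, so
$$\bar{\mathbf E}\|x_{i,r}-w\|^2\le\tfrac{a^2}2\,\bar{\mathbf E}\|g_{i,r}\|^2\le a^2(V+\sigma^2). \tag{8}$$
Splitting $g_{i,r}=(g_{i,r}-\zeta_i)+\zeta_i$ in (3) and using Jensen's inequality gives
$$\mathbf E\|G\|^2\le2V+2\,\mathbf E\Big\|\frac1S\sum_{i\in\mathcal S}\zeta_i\Big\|^2=2V+2\rho\sigma^2. \tag{9}$$
For the equality, note that $\sum_i\zeta_i=0$, which settles $N=1$. For $N\ge2$ it shows that the mean of $\langle\zeta_i,\zeta_j\rangle$ over $i\ne j$ is $-\sigma^2/(N-1)$. The last expectation is therefore $\frac{\sigma^2}S\big(1-\frac{S-1}{N-1}\big)=\rho\sigma^2$.

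*One round.* Apply Lemma 2 with $(f,x,u,g)=(F_i,x_{i,r},w^*,g_{i,r})$ and average. By the independence of $\mathcal S$, Lemma 1 and (8),
$$\mathbf E\langle G,w-w^*\rangle=\bar{\mathbf E}\langle g_{i,r},w-w^*\rangle\ge D_t+\frac V{2L}-La^2(V+\sigma^2)-\frac{\delta^2}\mu.$$
Expand $\|w-w^*-hG\|^2$ and insert this bound and (9):
$$\Delta_{t+1}\le\Delta_t-2hD_t-\frac hL\big(1-2hL-2L^2a^2\big)V+hK,\qquad K=\frac{2\delta^2}\mu+2(h\rho+La^2)\sigma^2.$$
By (4), the term in $V$ can be dropped. Since $D_t\ge\mu\Delta_t/2$, we obtain
$$hD_t\le q\Delta_t-\Delta_{t+1}+hK,\qquad q=1-h\mu/2\in(0,1).$$

*Summation.* Multiply by $\xi_t=q^{-t-1}$ and sum over $t<T$. The terms in $\Delta$ telescope to at most $\Delta_0$, and $h\sum_{t<T}\xi_t=2(q^{-T}-1)/\mu$. By convexity of $F$,
$$\mathbf EF(\bar w^{(T)})-F(w^*)\le\frac{\mu\Delta_0}{2(q^{-T}-1)}+K\le\mu e^{-h\mu T/2}\Delta_0+K,$$
where the last step uses $q^{-T}\ge e^{h\mu T/2}\ge2$. As $\nabla F(w^*)=0$, this is (5). ∎

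#### B.5.2 Proof of Theorem 2

It remains to compare constants. Let $\|w\|\to\infty$. Since $m_i(w)-w$ is bounded, both $\mathcal D_{\mathcal E_i}(m_i(w),m_i(w^*))$ and $\mathcal D_{F_i}(w,w^*)$ equal $F_i(w)+\mathcal O(\|w\|)$. The first is at most $(L_{\mathcal E}/2+o(1))\|w\|^2$, and the second is at least $(\mu/2-o(1))\|w\|^2$. So their ratio tends to 1, which gives $\tau\ge1$ and $\mu\le L_{\mathcal E}$. Hence $U\mu\le L_0$, and
$$L\le L_F,\qquad L/\mu^2\le C,\qquad Q\ge2.$$

If $h\le\hat\alpha$, then $hL\le1/18$ and $hL/\beta\le1/Q\le2/3$. With the printed $\hat\alpha$ we still have $hL\le1/18$, so $hL/\beta\le2/3$ when $\beta\ge1/12$. In both cases (4) holds, because $\frac1{18}+\frac49=\frac12$.

Take $h=2/(\mu T)$ in (5) and use $\rho\le2(N/S-1)/N$ to get (6). Bound (7) follows from $2^R\ge R$. ∎

## C More About the Misprints

The proofs above do not use this appendix. Both examples have $d=1$, $\psi(x)=x^2/2$, $R=2$, $S=N$ and exact, noiseless local solutions. Thus $A=0$ and the sampling term vanishes.

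**The constant $C$.** Take $N=2$, $\beta=1$, $\lambda=3$, $\Phi_i=0$, $f_1=\frac34(\theta-2)^2$ and $f_2=3(\theta+1)^2$. Then $F_1=\frac12(w-2)^2$, $F_2=(w+1)^2$ and $w^*=0$. The assumptions hold with $\sigma_\Phi=\gamma_\Phi=0$.

For $w^{(0)}=0$, bound (7) with the printed $C$ is zero. However,
$$w^{(t+1)}=\tfrac12\big[(1-\alpha)^2+(1-2\alpha)^2\big]w^{(t)}+\alpha^2,$$
so $\bar w^{(T)}>0$ for every $\alpha>0$ and $T\ge2$.

**The bracket in $\hat\alpha$.** Take $N=1$, $\lambda=2$ and $f=\theta^2$, so that $\mathcal E(x)=x^2/2$. For a large integer $U$, let $m$ be the odd function with
$$m(w)=Uw\quad(0\le w\le1),\qquad m(w)=\sqrt{w^2+(U^2-1)(2w-1)}\quad(w\ge1).$$
It is $C^1$, concave on $[0,\infty)$, and has $1\le m'\le U$ and $m(w)-w$ bounded. Define $\Phi'(w)=(w-m(w))/\eta$, so $\gamma_\Phi=(U-1)/\eta$.

Here $F=m^2/2$, and the assumptions hold with $\mu=\nu=L_{\mathcal E}=\tau=\sigma_\Phi=1$. Indeed, Assumption 5 is immediate for points of opposite sign. For points of the same sign it says that $mm'=F'$ is nondecreasing.

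Let $\beta=1/300$ and $T=150U^2$. The printed step bound is $1/(72U^2+\mathcal O(U))$, which exceeds $2/T$ for large $U$. Every $h$ between these two values has $\alpha=150h\ge2/U^2$. Choose $w^{(0)}>0$ so small that, for all such $h$, every iterate stays in $[-1,1]$. Each round then multiplies $w^{(t)}$ by
$$1-\beta+\beta(1-\alpha U^2)^2\ge1,$$
so $\mathcal D_F(\bar w^{(T)},w^*)\ge U^2\Delta_0/2$.

Letting $\eta\to\infty$ leaves the algorithm unchanged and sends $B$ to 0. Bound (7) would then give $\mathcal O(\Delta_0)$ with an absolute constant, which fails for large $U$.
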